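# On the Price of Parameter-Free Sampling in ε-Best Arm Identification with Minimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much a sampling rule must know about the tolerance ε and the error probability δ to identify an ε-best arm with minimal cumulative regret. We consider $K$-armed bandits with a unique best arm, rewards in a regular one-parameter exponential family, and the regime $\delta\downarrow0$. Jin, Yang and Tan attain regret $(C^*_\varepsilon(\boldsymbol\mu)+o(1))\log(1/\delta)$ with a sampling rule that uses both parameters. We show that either one can be withheld from the sampling rule at no cost, but in general not both.

When both are withheld, the smallest possible loss at the worst ε is an explicit factor $S(\boldsymbol\mu)$. This holds among PAC policies that return the best arm with probability tending to one and, for Gaussian rewards, among all PAC policies. In the worst case over instances, the factor is exactly $K-1$, in every family and among all PAC policies. Inverse gap weighting attains it. If ε is withheld and $\log(1/\delta)$ is known up to a factor $\Lambda$, the worst case over $K$ and instances is exactly $1+\log\Lambda$. As an auxiliary result, we show that withholding both parameters costs only a worst-case factor $\log K+O(1)$ in Gaussian *sample complexity*.

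## 1 Introduction

In fixed-confidence ε-best arm identification (ε-BAI), a learner samples arms until it can name one whose mean is within ε of the best, with error probability at most δ. Jin, Yang and Tan [11] measure the cost of this task by the regret incurred before stopping. They determine the optimal constant $C^*_\varepsilon(\boldsymbol\mu)$ for ε-PAC\* policies, namely those that also return the best arm with probability tending to one.

Their algorithm, `KLUCB+Greedy`, consults both ε and δ to choose each arm. They also argue informally that `KL-UCB`, which consults neither, misses the optimal constant. This leaves open whether a better parameter-free sampling rule could attain it.

**Shared experiments.** One clinical trial may serve several regulators, each with its own margin ε and its own standard of evidence δ. Each can apply its own stopping rule, but all must share one assignment of patients to treatments. We determine the asymptotic cost of this constraint. Our contributions are as follows.

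1. In Section 4.2, we prove an inequality linking the regret constants that one sampling rule can achieve at different tolerances. For ε-PAC\* policies, and for all PAC policies with Gaussian rewards, it forces the loss of an explicit factor $S(\boldsymbol\mu)$ at the worst tolerance. In every regular exponential family, we construct instances on which the loss approaches $K-1$, whichever PAC stopping rules are used. The bounds cover adaptive and randomized sampling.
2. In Section 4.3, we give the sampling rule partial knowledge of δ and prove an integral test for the guarantees that can hold uniformly over $K$ and instances.
3. In Section 5, we propose `Plan+Greedy`, which matches these lower bounds. In particular, one sampling rule that knows only δ attains $C^*_\varepsilon(\boldsymbol\mu)$ for all tolerances simultaneously.

For ε-PAC\* policies, the results are summarized below.

| The sampling rule knows | Optimal asymptotic factor over $C^*_\varepsilon(\boldsymbol\mu)\log(1/\delta)$ |
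|---|---|
| ε and δ | $1$, by [11] |
| only ε, or only δ | $1$ |
| only $\log(1/\delta)$, up to a factor $\Lambda$ | $1+\log\Lambda$, in the worst case over $K$ and $\boldsymbol\mu$ |
| neither | $S(\boldsymbol\mu)$, whose supremum is $K-1$ |

## 2 Related Work

**Identification with minimal regret.** The closest work is [11], which supplies our problem and benchmark. Yang et al. [21] treat exact identification, and Wu et al. [20] treat pairwise identification with arm-dependent costs. All three let the sampling rule depend on δ. Our algorithm borrows their idea of oversampling the arm that incurs no regret.

**Best arm identification.** The optimal sample complexity is known for exact identification [8] and for each fixed ε [6, 9]. Jourdan et al. [12] analyze a δ-free sampling rule tuned to $\varepsilon_0$ and stopped at another tolerance ε. Their bound is the optimal Gaussian constant for $\varepsilon_0$ times $\max_i((\Delta_i+\varepsilon_0)/(\Delta_i+\varepsilon))^2$, where the $\Delta_i$ are the positive gaps. We instead optimize over all sampling rules. Zhao et al. [22] give fixed-budget error bounds for all ε at once, without a stopping rule. Harmonic allocations and $\log K$ losses are familiar in the fixed-budget setting [1, 3, 5], and we use such an allocation in Section 4.4.

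**Regret minimization and scheduling.** Inverse gap weighting is due to Abe and Long [2]; see also [7]. The constant $S(\boldsymbol\mu)$ has the form of Shtarkov's normalizing sum in universal coding [19]. Our lower bounds combine the change of measure of Lai and Robbins [16], alternatives of the kind used in [17, 11], and a truncated continuous form of the completion-time inequality for single-machine scheduling [18]. Related problems of dividing effort among tasks of unknown length appear in [13, 14].

## 3 Problem Definition

There are $K\ge2$ arms with means in an open interval $I$. Let $\mathcal M\subset I^K$ be the set of instances with a unique best arm. For the instance $\boldsymbol\mu\in\mathcal M$ under study, we label that arm 1 and write $\Delta_i=\mu_1-\mu_i$. Quantities for other instances are defined relative to their own best arm.

Let $N_i(t)$ be the number of pulls of arm $i$ by time $t$. The regret is $R(t)=\sum_{i\ge2}\Delta_iN_i(t)$. A policy consists of a possibly randomized sampling rule, a stopping time $\tau$ and an output $i_{\rm out}$. It is **$(\varepsilon,\delta)$-PAC** if, for every $\boldsymbol\lambda\in I^K$, it stops almost surely and
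$$\mathbb P_{\boldsymbol\lambda}\big(\lambda_{i_{\rm out}}<\max_i\lambda_i-\varepsilon\big)\le\delta .$$

**Definition 3.1.** A **parameter-free scheme** consists of one sampling rule and, for each $\varepsilon>0$ and $\delta\in(0,1)$, a stopping time $\tau_{\varepsilon,\delta}$ and an output that make it $(\varepsilon,\delta)$-PAC. Its **regret curve** is
$$\rho_{\boldsymbol\mu}(\varepsilon)=\limsup_{\delta\downarrow0}\frac{\mathbb E_{\boldsymbol\mu}[R(\tau_{\varepsilon,\delta})]}{\log(1/\delta)}.$$

To model partial knowledge of δ, we give the sampling rule a hint $h$ about the size of $\log(1/\delta)$.

**Definition 3.2.** A **hinted scheme** is a collection of parameter-free schemes indexed by $h\ge1$. For $\ell>0$, its cost at $\log(1/\delta)=\ell h$ is
$$r_{\boldsymbol\mu}(\varepsilon,\ell)=\limsup_{h\to\infty}\frac1h\,\mathbb E^h_{\boldsymbol\mu}\big[R(\tau_{\varepsilon,e^{-\ell h}})\big].$$

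A parameter-free scheme can be viewed as a hinted scheme that ignores $h$. Then $r_{\boldsymbol\mu}(\varepsilon,\ell)=\ell\rho_{\boldsymbol\mu}(\varepsilon)$.

A scheme is **consistent** if, for all $\boldsymbol\mu\in\mathcal M$, ε and $\ell$, it returns the best arm with probability tending to one as $h\to\infty$. This is the ε-PAC\* requirement of [11].

## 4 Lower Bounds

We first describe the reward model and the benchmark. We then bound the regret of parameter-free and hinted schemes, and finally compare regret with sample complexity.

### 4.1 The Reward Model and the Benchmark

Rewards have densities $\exp(\theta x-b(\theta))$ with respect to a fixed measure on $\mathbb R$. Throughout, the family is **regular**: $\Theta=\{\theta:b(\theta)<\infty\}$ is a nonempty open interval and $b''>0$. Examples include the Bernoulli, Poisson and known-variance Gaussian families.

Let $I=b'(\Theta)$. For $y\in I$, let $\theta_y$ and $V(y)$ be the natural parameter and the variance at mean $y$. For real $x$, set
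$$\mathrm{kl}(x,y)=\sup_{\theta\in\Theta}\{(\theta-\theta_y)x-b(\theta)+b(\theta_y)\}.$$
When $x\in I$, this is the Kullback–Leibler divergence between the distributions with means $x$ and $y$.

**Frequently used notation.** The tolerances of interest are $\mathcal E(\boldsymbol\mu)=\{\varepsilon>0:\mu_1+\varepsilon\in I\}$. For these, define
$$a_i(\varepsilon)=\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1+\varepsilon)},\qquad C^*_\varepsilon(\boldsymbol\mu)=\sum_{i\ge2}a_i(\varepsilon),\qquad w_i^*(\varepsilon)=\frac{a_i(\varepsilon)}{C^*_\varepsilon(\boldsymbol\mu)}.$$
Thus $w_i^*(\varepsilon)$ is the share of regret that an optimally tuned policy spends on arm $i$. We write $a_i(\boldsymbol\lambda,\varepsilon)$ and $w_i^*(\boldsymbol\lambda,\varepsilon)$ when the instance varies. The **competitive ratio** of a parameter-free scheme is
$$\kappa(\boldsymbol\mu)=\sup_{\varepsilon\in\mathcal E(\boldsymbol\mu)}\rho_{\boldsymbol\mu}(\varepsilon)/C^*_\varepsilon(\boldsymbol\mu).$$

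Without consistency, it can be cheaper to certify a suboptimal arm [11, Example E.7]. To handle this, let $\mathcal E_0(\boldsymbol\mu)$ consist of those $\varepsilon\in\mathcal E(\boldsymbol\mu)$ for which $\mu_1-\varepsilon\in I$ and
$$\mathrm{kl}(\mu_i,\mu_1-\varepsilon)\le \mathrm{kl}(\mu_i,\mu_1+\varepsilon)\quad\text{whenever }0<\Delta_i\le\varepsilon .$$
For Gaussian rewards, $\mathcal E_0(\boldsymbol\mu)=\mathcal E(\boldsymbol\mu)=(0,\infty)$.

### 4.2 Lower Bound for Parameter-Free Schemes

**Theorem 4.1.** *For every parameter-free scheme and every $\boldsymbol\mu\in\mathcal M$,*
$$\sum_{i\ge2}\ \sup_{\varepsilon}\ \frac{a_i(\varepsilon)}{\rho_{\boldsymbol\mu}(\varepsilon)}\le1, \tag{1}$$
*where the suprema range over $\mathcal E_0(\boldsymbol\mu)$, or over all of $\mathcal E(\boldsymbol\mu)$ if the scheme is consistent. Hence, if the scheme is consistent or the rewards are Gaussian,*
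$$\kappa(\boldsymbol\mu)\ge S(\boldsymbol\mu):=\sum_{i\ge2}\ \sup_{\varepsilon\in\mathcal E(\boldsymbol\mu)}w_i^*(\varepsilon).$$

The bound $\rho_{\boldsymbol\mu}(\varepsilon)\ge C^*_\varepsilon(\boldsymbol\mu)$ of [11] is (1) with the supremum outside the sum. Sharing a sampling rule moves the supremum inside. Clearly $1\le S(\boldsymbol\mu)\le K-1$, and the upper end can be approached.

**Theorem 4.2.** *Fix a regular family, $K\ge2$ and $\gamma>0$. There is an instance $\boldsymbol\mu\in\mathcal M$ on which every parameter-free scheme, consistent or not, has $\kappa(\boldsymbol\mu)\ge K-1-\gamma$.*

Both theorems are proved in Appendix B. The construction uses small tolerances and means near an arbitrary point of $I$, so it does not rely on boundary effects.

**On the constant $S(\boldsymbol\mu)$.** For Gaussian rewards, the price is governed by the spread of the gaps.

**Proposition 4.3.** *For Gaussian rewards, let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps.*

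1. *$S(\boldsymbol\mu)=1$ if and only if $\Delta_{\min}=\Delta_{\max}$.*
2. *If $K=3$, then $S(\boldsymbol\mu)=2\Delta_{\max}/(\Delta_{\min}+\Delta_{\max})$.*
3. *$S(\boldsymbol\mu)\le1+\frac12\log(\Delta_{\max}/\Delta_{\min})$.*
4. *If the positive gaps form a geometric sequence with ratio $q>1$, then*
$$S(\boldsymbol\mu)\ge\sum_{i\ge2}w_i^*(\Delta_i)\ge\frac{K-1}{1+4/\log q}.$$

Rules that are optimal for ordinary regret minimization, such as `KL-UCB` [4] and Thompson sampling [15], can lose much more than $K-1$. The next result makes the informal argument of [11, Section 5.1] rigorous for this whole class. Write $C^*_0(\boldsymbol\mu)=\sum_{i\ge2}\Delta_i/\mathrm{kl}(\mu_i,\mu_1)$.

**Proposition 4.4.** *Suppose the sampling rule of a parameter-free scheme satisfies $\limsup_{t\to\infty}\mathbb E_{\boldsymbol\lambda}[R(t)]/\log t\le C_0^*(\boldsymbol\lambda)$ for all $\boldsymbol\lambda\in\mathcal M$. Then, for the tolerances covered by Theorem 4.1,*
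$$\rho_{\boldsymbol\mu}(\varepsilon)\ge C_0^*(\boldsymbol\mu)\max_{i\ge2}\frac{\mathrm{kl}(\mu_i,\mu_1)}{\mathrm{kl}(\mu_i,\mu_1+\varepsilon)}.$$

For three unit-variance Gaussian arms with gaps $\Delta$ and $1$, taking $\varepsilon=1$ gives $\kappa(\boldsymbol\mu)\ge1/(2\Delta)$. This is unbounded as $\Delta\downarrow0$.

### 4.3 Lower Bound with Partial Knowledge of δ

Let $\psi:(0,\infty)\to(0,\infty]$ be nondecreasing. A hinted scheme **achieves $\psi$ on $\boldsymbol\mu$** if
$$r_{\boldsymbol\mu}(\varepsilon,\ell)\le\psi(\ell)\,C^*_\varepsilon(\boldsymbol\mu)\qquad\text{for all }\varepsilon\in\mathcal E(\boldsymbol\mu),\ \ell>0 .$$
The loss relative to a tuned policy is then at most $\psi(\ell)/\ell$.

**Theorem 4.5.** *Fix a regular family. If $\int_0^\infty d\ell/\psi(\ell)>1$, then there are $K$ and $\boldsymbol\mu\in\mathcal M$ such that no hinted scheme, consistent or not, achieves $\psi$ on $\boldsymbol\mu$.*

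**Remark 4.6.** Suppose that a scheme loses at most a factor $\kappa$ whenever $h\le\log(1/\delta)\le\Lambda h$, where $\Lambda\ge1$. For $\ell<1$, it may reuse the stopping rule for $\ell=1$. It then achieves the function equal to $\kappa\max\{1,\ell\}$ for $\ell\le\Lambda$ and to $\infty$ otherwise. The integral for this function is $(1+\log\Lambda)/\kappa$. Hence a guarantee valid for all $K$ and $\boldsymbol\mu$ requires $\kappa\ge1+\log\Lambda$.

### 4.4 On the Sample Complexity

For unit-variance Gaussian rewards, let $d_i(\varepsilon)=(\Delta_i+\varepsilon)^2/2$. The optimal tuned sample complexity is $(T_\varepsilon(\boldsymbol\mu)+o(1))\log(1/\delta)$ [6, 9, 12], where
$$T_\varepsilon(\boldsymbol\mu)=\min\Big\{\sum_{i=1}^Kn_i:\ \boldsymbol n\in(0,\infty)^K,\ \frac1{n_1}+\frac1{n_i}\le d_i(\varepsilon)\text{ for all }i\ge2\Big\}.$$

**Proposition 4.7.** *For unit-variance Gaussian rewards, with the infimum taken over parameter-free schemes,*
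$$\inf\ \sup_{\boldsymbol\mu\in\mathcal M,\ \varepsilon>0}\ \limsup_{\delta\downarrow0}\frac{\mathbb E_{\boldsymbol\mu}[\tau_{\varepsilon,\delta}]}{T_\varepsilon(\boldsymbol\mu)\log(1/\delta)}=\log K+O(1).$$

**Discussion.** At every tolerance, arms with smaller gaps need more samples, so all tolerances rank the arms in the same order. The regret spent on an arm is instead proportional to $\Delta_i/(\Delta_i+\varepsilon)^2$, which peaks at $\Delta_i=\varepsilon$. Different tolerances can therefore spend almost all their regret on different arms. This explains the separation between $\log K$ and $K-1$.

## 5 The Proposed Algorithm: `Plan+Greedy`

### 5.1 High Level Overview

Once $\mu_1$ is known accurately, certifying arm 1 requires regret of about $a_i(\varepsilon)\log(1/\delta)$ on each other arm $i$. The sampling rule must decide in which order to pay these amounts.

A **plan** specifies this order. For $\boldsymbol\lambda\in\mathcal M$ and a budget $m>0$, it assigns an amount $P_i(\boldsymbol\lambda,m)\ge0$ to each suboptimal arm. The functions $P_i$ must be measurable and nondecreasing in $m$, with $\sum_iP_i(\boldsymbol\lambda,m)\le m$.

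The algorithm follows the plan at the empirical means, with forced exploration as in [8]. It pulls the empirical leader at a slightly superlinear rate.

### 5.2 The Proposed Algorithm

Fix a nondecreasing integer sequence $G$ with $k\le G(k)\le k^2$ and $G(k)/k\to\infty$. Let $\beta(s)=\log(4Ks^2/\delta)$. For an arm with count $N_i$ and empirical mean $\widehat\mu_i$, let $\mathrm{LCB}_i$ and $\mathrm{UCB}_i$ be the infimum and supremum of
$$\{y\in I:N_i\,\mathrm{kl}(\widehat\mu_i,y)\le\beta(N_i)\}.$$

---

**Algorithm 1** `Plan+Greedy`

**Sampling rule** (inputs: plan $P$, hint $h$). In round $k=1,2,\dots$:

1. Pull each arm until $N_i\ge\sqrt k$.
2. Let $\boldsymbol\lambda$ be the current vector of empirical means. If $\boldsymbol\lambda\notin\mathcal M$, end the round.
3. Pull the best arm of $\boldsymbol\lambda$ until its count is at least $G(k)$.
4. Pull each other arm until $N_i\ge\min\{G(k),\ hP_i(\boldsymbol\lambda,k/h)/\Delta_i(\boldsymbol\lambda)\}$.

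**Stopping rule** (inputs: ε, δ). At the end of each round $k\ge\sqrt{\log(1/\delta)}$, let $j$ be an empirically best arm. Stop and return $j$ if $\mathrm{LCB}_j\ge\max_{i\ne j}\mathrm{UCB}_i-\varepsilon$.

---

### 5.3 Main Results

The following theorems are proved in Appendix C.

**Theorem 5.1.** *For every plan, Algorithm 1 is a consistent hinted scheme. Fix $\boldsymbol\mu\in\mathcal M$, $\varepsilon\in\mathcal E(\boldsymbol\mu)$ and $\ell,m>0$. Suppose that, for each budget, the plan is continuous in the instance at $\boldsymbol\mu$, and that*
$$P_i(\boldsymbol\mu,m)>\ell a_i(\varepsilon)\quad\text{for all }i\ge2. \tag{2}$$
*Then $r_{\boldsymbol\mu}(\varepsilon,\ell)\le m$, and the expected stopping time is at most $(1+o(1))G(\lceil mh\rceil)$ as $h\to\infty$.*

If $P_i(\boldsymbol\lambda,m)=mw_i(\boldsymbol\lambda)$, then $h$ cancels in Step 4 and the scheme is parameter-free.

**Theorem 5.2.** *In every regular family, each of the following is attained by a consistent parameter-free scheme.*

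1. *$\kappa(\boldsymbol\mu)=S(\boldsymbol\mu)$ for all $\boldsymbol\mu\in\mathcal M$ simultaneously.*
2. *$\kappa(\boldsymbol\mu)\le K-1$ for all $\boldsymbol\mu\in\mathcal M$, using $w_i\equiv1/(K-1)$.*
3. *For a given $\varepsilon_0>0$, $\rho_{\boldsymbol\mu}(\varepsilon_0)=C^*_{\varepsilon_0}(\boldsymbol\mu)$ whenever $\varepsilon_0\in\mathcal E(\boldsymbol\mu)$.*
4. *For a given $\boldsymbol\mu$ and a given $\bar\rho:\mathcal E(\boldsymbol\mu)\to(0,\infty]$ satisfying (1) with suprema over $\mathcal E(\boldsymbol\mu)$, $\rho_{\boldsymbol\mu}\le\bar\rho$.*

**Theorem 5.3.** *Let $\psi:(0,\infty)\to(0,\infty]$ be nondecreasing with $\int_0^\infty d\ell/\psi(\ell)\le1$. For every regular family and every $K$, some consistent hinted scheme achieves $\psi$ on all $\boldsymbol\mu\in\mathcal M$.*

These results match the lower bounds as follows.

1. By Theorems 4.1 and 5.2(4), inequality (1) characterizes the regret curves that consistent parameter-free schemes can guarantee on an instance.
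2. The rule in Theorem 5.2(2) targets counts proportional to $1/\Delta_i$. By Theorem 4.2, this inverse gap weighting is worst-case optimal.
3. By Remark 4.6 and Theorem 5.3, the optimal uniform factor for $h\le\log(1/\delta)\le\Lambda h$ is $1+\log\Lambda$. The case $\Lambda=1$ shows that knowing δ alone suffices to attain $C^*_\varepsilon(\boldsymbol\mu)$ for every $\varepsilon\in\mathcal E(\boldsymbol\mu)$.
4. The ratio $G(k)/k$ may diverge arbitrarily slowly. Some divergence is necessary for an ε-PAC\* policy to attain $C^*_\varepsilon(\boldsymbol\mu)$ [11, Theorem 4.8].

## 6 Conclusion and Future Work

The regret constant of `KLUCB+Greedy` can be attained when either ε or δ is withheld from the sampling rule. For consistent schemes, withholding both costs exactly $S(\boldsymbol\mu)$, which can be arbitrarily close to $K-1$.

All our results concern the leading term as $\delta\downarrow0$. We have not determined the instance-wise price for inconsistent schemes with non-Gaussian rewards, or the exact joint dependence on $K$ and $\Lambda$.

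## A Useful Facts

For $x,y\in I$, we have the standard representations (see [10])
$$\mathrm{kl}(x,y)=b(\theta_y)-b(\theta_x)-x(\theta_y-\theta_x)=\int_x^y\frac{z-x}{V(z)}\,dz. \tag{3}$$
Thus kl is continuous on $I^2$ and strictly increases when either argument moves away from the other.

Moreover, $\mathrm{kl}(x,y)\to\infty$ as $y\uparrow\sup I$. If $\sup\Theta=\infty$, this follows from convexity in $\theta_y$. Otherwise, $b$ diverges at $\sup\Theta$ by Fatou's lemma and the openness of $\Theta$.

Let $\widehat\mu_{i,s}$ be the mean of the first $s$ rewards in the i.i.d. reward sequence of arm $i$. The Chernoff bound gives
$$\mathbb P\big(s\,\mathrm{kl}(\widehat\mu_{i,s},\mu_i)>v\big)\le2e^{-v},\qquad v>0. \tag{4}$$
For $\eta>0$, let $\sigma_\eta$ be the least positive integer such that $|\widehat\mu_{i,s}-\mu_i|\le\eta$ for all $i$ and all $s\ge\sigma_\eta$. By the Chernoff bound and a union bound, $\sigma_\eta$ has an exponentially decaying tail.

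**Lemma A.1.** *Fix $x_0\in I$ and positive numbers $D_2,\dots,D_K,\xi$. Let $\boldsymbol\mu^t=(x_0,x_0-tD_2,\dots,x_0-tD_K)$. Then $t\xi\in\mathcal E_0(\boldsymbol\mu^t)$ for all small $t>0$, and*
$$\lim_{t\downarrow0}\ t\,a_i(\boldsymbol\mu^t,t\xi)=\frac{2V(x_0)D_i}{(D_i+\xi)^2}.$$

*Proof.* By (3),
$$t^{-2}\,\mathrm{kl}(x_0-tD_i,x_0\pm t\xi)\to\frac{(D_i\pm \xi)^2}{2V(x_0)}.$$
Both claims follow, since $(D_i-\xi)^2<(D_i+\xi)^2$. □

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4.1

Fix a hinted scheme and $\boldsymbol\mu\in\mathcal M$. Let $\mathcal E'=\mathcal E(\boldsymbol\mu)$ if the scheme is consistent, and $\mathcal E'=\mathcal E_0(\boldsymbol\mu)$ otherwise. We use two lemmas, proved in Section B.5.

**Lemma B.1.** *Let $\varepsilon\in\mathcal E'$, $\ell>0$, $i\ge2$ and $0<c<1/\mathrm{kl}(\mu_i,\mu_1+\varepsilon)$. As $h\to\infty$,*
$$\mathbb P^h_{\boldsymbol\mu}\big(N_i(\tau_{\varepsilon,e^{-\ell h}})\le c\ell h\big)\to0 .$$

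**Lemma B.2.** *With $\sup\emptyset=0$, define*
$$W_i(m)=\sup\{\ell a_i(\varepsilon):\ \varepsilon\in\mathcal E',\ \ell>0,\ r_{\boldsymbol\mu}(\varepsilon,\ell)\le m\}.$$
*Then, for every $M>0$,*
$$\sum_{i\ge2}\int_0^MW_i(m)\,dm\le\frac{M^2}2 .$$
*The same holds if the weights $\Delta_i$ in $R$ and in the numerators of $a_i$ are replaced by any positive weights.*

*Proof of Theorem 4.1.* Lemma B.1 gives $\rho_{\boldsymbol\mu}(\varepsilon)\ge C^*_\varepsilon(\boldsymbol\mu)>0$ on $\mathcal E'$. Since $r_{\boldsymbol\mu}(\varepsilon,\ell)=\ell\rho_{\boldsymbol\mu}(\varepsilon)$,
$$W_i(m)=m\sup_{\varepsilon\in\mathcal E'}\frac{a_i(\varepsilon)}{\rho_{\boldsymbol\mu}(\varepsilon)}.$$
Lemma B.2 now yields (1). If $\mathcal E'=\mathcal E(\boldsymbol\mu)$, substituting $\rho_{\boldsymbol\mu}(\varepsilon)\le\kappa(\boldsymbol\mu)C^*_\varepsilon(\boldsymbol\mu)$ gives $\kappa(\boldsymbol\mu)\ge S(\boldsymbol\mu)$. □

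### B.2 Proof of Theorem 4.2

Take $D_i=q^{-i}$ in Lemma A.1. For small $t$, all the tolerances $tD_i$ belong to $\mathcal E_0(\boldsymbol\mu^t)$. Hence (1) gives, for every scheme,
$$\kappa(\boldsymbol\mu^t)\ge\sum_{i\ge2}w_i^*(\boldsymbol\mu^t,tD_i).$$
As $t\downarrow0$, the right side tends to its value for Gaussian arms with gaps $D_i$. By Proposition 4.3(4), that value is at least $(K-1)/(1+4/\log q)$. Choose $q$ large and then $t$ small. □

### B.3 Proof of Proposition 4.4

The rule has regret $o(t^p)$ for every $p>0$ on every instance in $\mathcal M$. For such rules, Lai and Robbins [16, Theorem 2] show that, for all $j\ge2$ and $\gamma>0$,
$$\mathbb P_{\boldsymbol\mu}\big(N_j(t)\ge(1-\gamma)\log t/\mathrm{kl}(\mu_j,\mu_1)\big)\to1 .$$

Set $Y_j(t)=N_j(t)/\log t-1/\mathrm{kl}(\mu_j,\mu_1)$. Its negative part is bounded and tends to zero in probability, hence in mean. The hypothesis gives $\limsup_t\sum_j\Delta_j\mathbb E[Y_j(t)]\le0$. Therefore each $Y_j(t)$ tends to zero in $L^1$.

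Fix $i\ge2$ and $0<v<\mathrm{kl}(\mu_i,\mu_1)/\mathrm{kl}(\mu_i,\mu_1+\varepsilon)$. Let $t_\delta=\lceil\delta^{-v}\rceil$. In probability,
$$\frac{N_i(t_\delta)}{\log(1/\delta)}\to\frac v{\mathrm{kl}(\mu_i,\mu_1)}<\frac1{\mathrm{kl}(\mu_i,\mu_1+\varepsilon)},\qquad \frac{R(t_\delta)}{\log(1/\delta)}\to vC_0^*(\boldsymbol\mu).$$
The first limit and Lemma B.1 show that $\tau_{\varepsilon,\delta}>t_\delta$ with probability tending to one. The second then gives $\rho_{\boldsymbol\mu}(\varepsilon)\ge vC_0^*(\boldsymbol\mu)$. Take the supremum over $v$ and $i$. □

### B.4 Proof of Theorem 4.5

For positive integers $z$, let
$$F(z)=\int_0^\infty\frac2{z^2}\sum_{g=1}^{z^2}\big(z-g\psi(\ell)\big)^+\,d\ell .$$
For each $\ell$, the integrand is a Riemann sum that converges to $1/\psi(\ell)$ as $z\to\infty$. By Fatou's lemma, we can fix $z$ and $\eta\in(0,1)$ with $F(z)>(1+\eta)/(1-\eta)$. Put $n=z^2$.

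**The instance.** Let $q\ge2$ be an integer and $t>0$. The best arm has mean $x_0\in I$. For $g=1,\dots,n$, group $\mathcal G_g$ consists of $q^{n-g}$ arms with gap $tq^{-g}$. Set $\varepsilon_j=tq^{-j-1/2}$ for $j=1,\dots,n$, and $u=2V(x_0)q^n/t$. By Lemma A.1,
$$\lim_{t\downarrow0}\frac1u\sum_{i\in\mathcal G_g}a_i(\varepsilon_j)=\big(1+q^{g-j-1/2}\big)^{-2}.$$
The right side tends to $\mathbb 1\{g\le j\}$ as $q\to\infty$. Choose $q$ large and then $t$ small so that, for every $g\le n$,
$$\varepsilon_g\in\mathcal E_0(\boldsymbol\mu),\qquad\sum_{i\in\mathcal G_g}a_i(\varepsilon_g)\ge(1-\eta)u,\qquad C^*_{\varepsilon_g}(\boldsymbol\mu)\le(1+\eta)gu .$$

**The contradiction.** Suppose a scheme achieves $\psi$ on this instance. Then $r_{\boldsymbol\mu}(\varepsilon_g,\ell)\le(1+\eta)gu\psi(\ell)$. The supremum of a subset of $(0,\infty)$ is at least its Lebesgue measure. Hence, for $i\in\mathcal G_g$,
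$$W_i(m)\ge a_i(\varepsilon_g)\int_0^\infty\mathbb 1\{(1+\eta)gu\psi(\ell)\le m\}\,d\ell .$$
Apply Lemma B.2 with $M=(1+\eta)uz$. By Tonelli's theorem,
$$\frac{M^2}2\ge(1-\eta)u\int_0^\infty\sum_{g=1}^n\big(M-(1+\eta)gu\psi(\ell)\big)^+d\ell=\frac{M^2}2\cdot\frac{1-\eta}{1+\eta}\,F(z).$$
This contradicts the choice of $z$ and $\eta$. □

### B.5 Proofs of Supporting Lemmas

*Proof of Lemma B.1.* Write $L=\ell h$, $\delta=e^{-L}$ and $\tau=\tau_{\varepsilon,\delta}$. Suppose that $y\in I$ satisfies $c\,\mathrm{kl}(\mu_i,y)<1$, and let $\boldsymbol\lambda$ be $\boldsymbol\mu$ with its $i$-th mean replaced by $y$.

Let $Z_s$ be the log-likelihood ratio of mean $\mu_i$ against mean $y$ for the first $s$ rewards of arm $i$, with $Z_0=0$. Choose $v$ with $c\,\mathrm{kl}(\mu_i,y)<v<1$. Let $A$ be an event determined at time $\tau$ with $\mathbb P_{\boldsymbol\lambda}(A)\le\delta$. A change of measure gives
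$$\mathbb P_{\boldsymbol\mu}\big(A\cap\{N_i(\tau)\le cL\}\big)\le e^{vL}\delta+\mathbb P_{\boldsymbol\mu}\Big(\max_{s\le cL}Z_s>vL\Big)\to0. \tag{5}$$
The last probability vanishes because $L^{-1}\max_{s\le cL}Z_s\to c\,\mathrm{kl}(\mu_i,y)$ almost surely, by the strong law.

First take $y$ slightly above $\mu_1+\varepsilon$. Then $i$ is the only ε-best arm of $\boldsymbol\lambda$, so (5) applies to $A=\{i_{\rm out}\ne i\}$.

It remains to treat $\{i_{\rm out}=i\}$. Its probability under $\boldsymbol\mu$ tends to zero if the scheme is consistent or $\Delta_i>\varepsilon$. Otherwise, $\varepsilon\in\mathcal E_0(\boldsymbol\mu)$ gives $c\,\mathrm{kl}(\mu_i,\mu_1-\varepsilon)<1$, and we take $y$ slightly below $\mu_1-\varepsilon$. Then $i$ is not ε-best in $\boldsymbol\lambda$, so (5) applies to $A=\{i_{\rm out}=i\}$. □

*Proof of Lemma B.2.* Run the sampling rule with hint $h$ forever. For $x>0$, define
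$$X_i^h(x)=h^{-1}\inf\{R(t):\Delta_iN_i(t)>xh\},\qquad\inf\emptyset=\infty .$$
This is the normalized total regret at the moment when arm $i$ has contributed more than $xh$.

**A pathwise inequality.** Fix $m\ge0$. Over the times $t\ge0$ with $R(t)\le mh$, the vector $(N_i(t))_{i\ge2}$ is nondecreasing and bounded. It therefore attains its coordinatewise maximum at some such time $t^*$. If $X_i^h(x)\le m$, then $x<\Delta_iN_i(t^*)/h$. Hence
$$\sum_{i\ge2}\int_0^\infty\mathbb 1\{X_i^h(x)\le m\}\,dx\le R(t^*)/h\le m .$$
Integrating over $m\in[0,M]$ gives
$$\sum_{i\ge2}\int_0^\infty\big(M-X_i^h(x)\big)^+dx\le M^2/2 .$$
Let $\varphi_i(x)=\liminf_h\mathbb E^h_{\boldsymbol\mu}[(M-X_i^h(x))^+]$, with $h\to\infty$ through the integers. Tonelli's theorem and Fatou's lemma yield
$$\sum_{i\ge2}\int_0^\infty\varphi_i(x)\,dx\le M^2/2. \tag{6}$$

**Using the stopping rules.** Suppose $W_i(m)>x$. Choose $\varepsilon\in\mathcal E'$ and $\ell$ with $\ell a_i(\varepsilon)>x$ and $r_{\boldsymbol\mu}(\varepsilon,\ell)\le m$. Let $\tau=\tau_{\varepsilon,e^{-\ell h}}$.

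By Lemma B.1, the event $B_h=\{\Delta_iN_i(\tau)>xh\}$ has probability tending to one. On it, $X_i^h(x)\le R(\tau)/h$. Therefore, almost surely,
$$\big(M-X_i^h(x)\big)^+\ge M\,\mathbb 1_{B_h}-R(\tau)/h .$$
Taking expectations and limits gives $\varphi_i(x)\ge M-m$.

Thus the set $\{m\in[0,M]:W_i(m)>x\}$ has Lebesgue measure at most $\varphi_i(x)$. Integrate over $x$, sum over $i$ and apply (6). The argument uses the weights $\Delta_i$ only as positive costs, which proves the final assertion. □

## C Correctness, Regret and Sample Complexity of `Plan+Greedy`

### C.1 Correctness and Consistency (Theorem 5.1)

Fix any instance in $I^K$. By (4), the probability that some confidence set ever misses its true mean is at most
$$K\sum_{s\ge1}\frac{2\delta}{4Ks^2}<\delta .$$
Outside this event, the stopping condition implies that the output is ε-best.

Step 1 samples every arm infinitely often, and $\beta(s)/s\to0$. Hence both confidence bounds of each arm converge almost surely to its mean, and the empirical leader is eventually an optimal arm. Since $\varepsilon>0$, the algorithm stops almost surely.

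Now let $\boldsymbol\mu\in\mathcal M$ and $\eta<\min_{i\ge2}\Delta_i/2$. At the end of every round $k\ge\sigma_\eta^2$, the empirical leader is arm 1. Therefore
$$\mathbb P_{\boldsymbol\mu}(i_{\rm out}\ne1)\le\mathbb P_{\boldsymbol\mu}\big(\sigma_\eta^2>\sqrt{\log(1/\delta)}\big)\to0 .$$

### C.2 Regret and Sample Complexity (Theorem 5.1)

Let $\delta=e^{-\ell h}$ and $k_h=\lceil mh\rceil$. Fix $\gamma>0$. Choose $\eta>0$ so small that every $\boldsymbol\lambda$ with $\|\boldsymbol\lambda-\boldsymbol\mu\|_\infty\le2\eta$ lies in $\mathcal M$ and has best arm 1. By (2) and continuity, we can also ensure that, for all such $\boldsymbol\lambda$ and all $i\ge2$,
$$\frac{P_i(\boldsymbol\lambda,m)}{\Delta_i(\boldsymbol\lambda)}\,\mathrm{kl}(\mu_i+\eta,\mu_1+\varepsilon-2\eta)\ge\ell+\eta, \tag{7}$$
$$\frac{P_i(\boldsymbol\lambda,m+\gamma)}{\Delta_i(\boldsymbol\lambda)}\le\frac{P_i(\boldsymbol\mu,m+\gamma)+\gamma}{\Delta_i}. \tag{8}$$

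Write $\sigma=\sigma_\eta$, and call round $k$ *accurate* if $k\ge\sigma^2$. After Step 1 of an accurate round, all empirical means stay within $\eta$ of the true means. At the end of any round $k$, all counts are at most $G(k)\le k^2$.

Let $E_h=\{\sigma\le h^{1/8}\}$. Below, $h$ exceeds a sufficiently large deterministic threshold. In particular, $m\le k_h/h\le m+\gamma$ and $k_h\ge\sqrt{\ell h}$.

**Stopping on $E_h$.** Round $k_h$ is accurate. By (8), its planned counts for suboptimal arms are $O(h)$, so the cap $G(k_h)$ is inactive. At the end of this round, every threshold $\beta(N_i)$ is at most $\ell h+O(\log h)$.

By (7), for $i\ge2$,
$$N_i\,\mathrm{kl}(\mu_i+\eta,\mu_1+\varepsilon-2\eta)>\beta(N_i).$$
Since $N_1\ge G(k_h)$ and $G(k_h)/h\to\infty$, we also have
$$N_1\,\mathrm{kl}(\mu_1-\eta,\mu_1-2\eta)>\beta(N_1).$$
Monotonicity of kl now gives
$$\mathrm{LCB}_1\ge\mu_1-2\eta,\qquad \mathrm{UCB}_i\le\mu_1+\varepsilon-2\eta\quad(i\ge2). \tag{9}$$
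Hence the algorithm stops by round $k_h$.

**Cost on $E_h$.** Inaccurate rounds request counts of at most $\sigma^4\le\sqrt h$. Step 1 requests counts of order $\sqrt h$. In accurate rounds up to $k_h$, the requests for suboptimal arms are bounded using (8) and monotonicity of the plan.

Each count is the largest request made so far, rounded up. Thus, for $i\ge2$,
$$N_i(\tau)\le h\,\frac{P_i(\boldsymbol\mu,m+\gamma)+\gamma}{\Delta_i}+1 .$$
It follows that $R(\tau)\le h(m+K\gamma)+\sum_i\Delta_i$ and $\tau\le G(k_h)+O(h)$.

**Cost outside $E_h$.** At the end of any round $k\ge\max\{\sigma^2,h^3\}$, all counts are at least $h^{3/2}$. Since $\sup_{s\ge h^{3/2}}\beta(s)/s\to0$, (9) holds again. Hence
$$\tau\le K(\sigma^2+h^3+1)^2 .$$
The exponential tail of $\sigma$ gives $\mathbb E[\tau\mathbb 1_{E_h^c}]\to0$. The same follows for the regret, because $R(\tau)\le\tau\max_i\Delta_i$.

Combining the two cases proves the stopping-time bound and $r_{\boldsymbol\mu}(\varepsilon,\ell)\le m+K\gamma$. Let $\gamma\downarrow0$. □

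### C.3 Proof of Theorem 5.2

Let $\boldsymbol w(\boldsymbol\lambda)$ be a probability vector on the suboptimal arms, and use $P_i(\boldsymbol\lambda,m)=mw_i(\boldsymbol\lambda)$. If $\boldsymbol w$ is positive and continuous at $\boldsymbol\mu$, Theorem 5.1 with $\ell=1$ gives
$$\rho_{\boldsymbol\mu}(\varepsilon)\le\max_{i\ge2}\frac{a_i(\varepsilon)}{w_i(\boldsymbol\mu)}. \tag{10}$$

1. Take $w_i(\boldsymbol\lambda)=\sup_\varepsilon w_i^*(\boldsymbol\lambda,\varepsilon)/S(\boldsymbol\lambda)$, which is continuous by Lemma D.1. Then (10) gives $\kappa(\boldsymbol\mu)\le S(\boldsymbol\mu)$. Theorem 4.1 gives equality.
2. Use $w_i=1/(K-1)$ and $a_i(\varepsilon)\le C^*_\varepsilon(\boldsymbol\mu)$.
3. Take $\boldsymbol w(\boldsymbol\lambda)=\boldsymbol w^*(\boldsymbol\lambda,\varepsilon_0)$ on the open set where $\varepsilon_0\in\mathcal E(\boldsymbol\lambda)$, and uniform weights elsewhere. Apply (10) and Theorem 4.1.
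4. If $\bar\rho\equiv\infty$, any consistent scheme will do. Otherwise, the numbers $p_i=\sup_\varepsilon a_i(\varepsilon)/\bar\rho(\varepsilon)$ are positive and sum to at most one. Take $w_i=p_i/\sum_jp_j$ wherever arm 1 is best, and uniform weights elsewhere. Apply (10). □

### C.4 Proof of Theorem 5.3

Extend the formulas for $a_i$ and $C^*_\varepsilon$ to $\varepsilon=0$. By Appendix A, $C^*_\varepsilon(\boldsymbol\lambda)$ is jointly continuous. As ε increases through its domain, it decreases strictly to zero. Hence, for $c>0$,
$$\varepsilon_{\boldsymbol\lambda}(c)=\min\{\varepsilon\in\{0\}\cup\mathcal E(\boldsymbol\lambda):C^*_\varepsilon(\boldsymbol\lambda)\le c\}$$
exists, is continuous in $(\boldsymbol\lambda,c)$, and is nonincreasing in $c$.

Set $\alpha_i(\boldsymbol\lambda,c)=a_i(\boldsymbol\lambda,\varepsilon_{\boldsymbol\lambda}(c))$ and $\alpha_i(\boldsymbol\lambda,0)=0$. These functions are nondecreasing in $c$, and $\sum_i\alpha_i(\boldsymbol\lambda,c)\le c$. Define
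$$P_i(\boldsymbol\lambda,m)=\int_0^\infty\alpha_i\big(\boldsymbol\lambda,m/\psi(y)\big)\,dy .$$
Then $\sum_iP_i(\boldsymbol\lambda,m)\le m\int_0^\infty dy/\psi(y)\le m$, so $P$ is a plan. It is continuous in $\boldsymbol\lambda$ by dominated convergence.

Fix $\varepsilon\in\mathcal E(\boldsymbol\mu)$ and $\ell$ with $\psi(\ell)<\infty$. Let $m>\psi(\ell)C^*_\varepsilon(\boldsymbol\mu)$. Since $\varepsilon>0$, continuity gives $\varepsilon_{\boldsymbol\mu}(m/\psi(\ell))<\varepsilon$. Restricting the integral to $y\le\ell$ and using monotonicity of $\psi$,
$$P_i(\boldsymbol\mu,m)\ge\ell\,\alpha_i\big(\boldsymbol\mu,m/\psi(\ell)\big)>\ell a_i(\varepsilon).$$
Theorem 5.1 gives $r_{\boldsymbol\mu}(\varepsilon,\ell)\le m$. Let $m\downarrow\psi(\ell)C^*_\varepsilon(\boldsymbol\mu)$. □

## D On the Constant $S(\boldsymbol\mu)$

**Lemma D.1.** *For $i\ge2$, the map $\boldsymbol\lambda\mapsto\sup_{\varepsilon\in\mathcal E(\boldsymbol\lambda)}w_i^*(\boldsymbol\lambda,\varepsilon)$ is continuous on the instances with unique best arm 1.*

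*Proof.* Fix such a $\boldsymbol\mu$, and choose $u_0$ with $\max_{j\ge2}\mu_j<u_0<\mu_1$. For $j\ge2$, (3) gives
$$\mathrm{kl}(x,u)-\mathrm{kl}(\mu_j,u)=\mathrm{kl}(x,\mu_j)+(\mu_j-x)(\theta_u-\theta_{\mu_j}).$$
On $u\ge u_0$, both $\mathrm{kl}(\mu_j,u)$ and $\mathrm{kl}(\mu_j,u)/(\theta_u-\theta_{\mu_j})$ are positive and nondecreasing. For the latter, this follows from convexity of $b$. Thus $\mathrm{kl}(x,u)/\mathrm{kl}(\mu_j,u)\to1$ as $x\to\mu_j$, uniformly over $u\in I$ with $u\ge u_0$.

Consequently,
$$f(\boldsymbol\lambda,u)=\frac{\Delta_i(\boldsymbol\lambda)/\mathrm{kl}(\lambda_i,u)}{\sum_{j\ge2}\Delta_j(\boldsymbol\lambda)/\mathrm{kl}(\lambda_j,u)}$$
converges to $f(\boldsymbol\mu,u)$ uniformly over these $u$ as $\boldsymbol\lambda\to\boldsymbol\mu$. The map in the lemma equals $\sup_{u>\lambda_1}f(\boldsymbol\lambda,u)$. Since $f(\boldsymbol\mu,\cdot)$ is bounded and continuous, so is $v\mapsto\sup_{u>v}f(\boldsymbol\mu,u)$. The claim follows. □

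*Proof of Proposition 4.3.* For Gaussian rewards, $w_i^*(\varepsilon)$ is proportional to $\Delta_i/(\Delta_i+\varepsilon)^2$.

**Part 1.** We have $S(\boldsymbol\mu)=1$ exactly when $\boldsymbol w^*$ is constant in ε. Its limits at $0$ and $\infty$ are proportional to $(1/\Delta_i)_i$ and $(\Delta_i)_i$. These agree only if all positive gaps are equal, and in that case $\boldsymbol w^*$ is constant.

**Part 2.** The ratio $w_2^*/w_3^*$ moves monotonically from $\Delta_3/\Delta_2$ to $\Delta_2/\Delta_3$. Hence each share has supremum $\Delta_{\max}/(\Delta_2+\Delta_3)$.

**Part 3.** Let $p_i=1/(\Delta_i+\varepsilon)$ and $\bar p=\sum_iw_i^*p_i$. Differentiating in ε gives $(w_i^*)'=-2w_i^*(p_i-\bar p)$. These derivatives sum to zero, and a mean absolute deviation is at most half the range. Therefore
$$\sum_i\big((w_i^*)'\big)^+=\sum_iw_i^*|p_i-\bar p|\le\frac12\Big(\frac1{\Delta_{\min}+\varepsilon}-\frac1{\Delta_{\max}+\varepsilon}\Big).$$
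Now sum the inequalities $\sup_\varepsilon w_i^*(\varepsilon)\le w_i^*(0+)+\int_0^\infty((w_i^*)')^+d\varepsilon$.

**Part 4.** For geometric gaps,
$$\frac1{w_i^*(\Delta_i)}=\sum_{j\ge2}\frac{4\Delta_i\Delta_j}{(\Delta_i+\Delta_j)^2}\le\sum_{n\in\mathbb Z}\operatorname{sech}^2\frac{n\log q}2\le1+\int_{\mathbb R}\operatorname{sech}^2\frac{x\log q}2\,dx=1+\frac4{\log q}.\qquad\square$$

## E Proof of Proposition 4.7

**Lower bound.** Apply Lemma B.2 with unit weights, noting that $\sum_{i\ge2}N_i(\tau)\le\tau$. As in Section B.1, the sample complexity ratio of any scheme on $\boldsymbol\mu$ is at least
$$\sum_{i\ge2}\sup_{\varepsilon>0}\frac1{d_i(\varepsilon)T_\varepsilon(\boldsymbol\mu)} .$$

Take $\Delta_{j+1}=q^j$ for $1\le j<K$. Fix $j$, and put $\varepsilon=q^{j+1/2}$ and $d=\varepsilon^2/2$. As $q\to\infty$, the ratio $d_i(\varepsilon)/d$ tends to $1$ for $2\le i\le j+1$ and to $\infty$ for $i>j+1$.

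The allocation $n_1=(1+\sqrt j)/d$, $n_i=1/(d_i(\varepsilon)-1/n_1)$ is feasible. It gives
$$d_{j+1}(\varepsilon)\,T_\varepsilon(\boldsymbol\mu)\le(1+\sqrt j)^2+o(1).$$
The worst-case ratio is therefore at least $\sum_{j=1}^{K-1}(1+\sqrt j)^{-2}=\log K-O(1)$.

**Upper bound.** Let $v_0=4$ and $v_j=(\sqrt j-1/2)^{-2}$ for $1\le j<K$. This sequence is nonincreasing and has sum $\log K+O(1)$.

Pull every arm once and give it a credit of zero. In each round, rank the arms by empirical mean, and add $v_j$ to the credit of the arm with $j$ arms ranked above it. Then pull each arm until its count reaches its credit. Use the stopping rule of Algorithm 1. All counts tend to infinity, so the argument in Section C.1 shows that this is PAC.

Fix $\gamma>0$ and a small $\eta>0$. After $k_0=\lceil\sigma_\eta/v_{K-1}\rceil$ rounds, every empirical ranking agrees with the true ranking up to ties. In each later round, arm 1 receives $v_0$. Each arm $i\ge2$ receives at least $v_{j_i}$, where $j_i=|\{j\ge2:\Delta_j\le\Delta_i\}|$. Moreover,
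$$T_\varepsilon(\boldsymbol\mu)\ge\sum_{j\ge2}\frac1{d_j(\varepsilon)}\ge\frac{j_i}{d_i(\varepsilon)}.$$

Put $L=\log(1/\delta)$ and $k=\lceil(1+\gamma)^2T_\varepsilon(\boldsymbol\mu)L\rceil$. The confidence radius $\sqrt{2\beta(s)/s}$ decreases in $s$. After round $k_0+k$, the radii of arms 1 and $i$ therefore sum to at most
$$(1+o(1))\sqrt{\frac{2L}k}\big(v_0^{-1/2}+v_{j_i}^{-1/2}\big)=(1+o(1))\sqrt{\frac{2j_iL}k}\le(1+o(1))\frac{\Delta_i+\varepsilon}{1+\gamma},$$
where the $o(1)$ term is deterministic.

For small $\eta$ and δ, this is below $\Delta_i+\varepsilon-2\eta$ for all $i\ge2$, so the algorithm has stopped. Hence $\tau\le K+(k_0+k)\sum_jv_j$. Since $\mathbb E[k_0]$ is finite and independent of δ, letting $\delta\downarrow0$ and then $\gamma\downarrow0$ bounds the ratio by $\sum_jv_j=\log K+O(1)$. □
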